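# The sharp threshold for the exponent of the power function in full-Newton steps for $P_*(\kappa)$-weighted horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chi, Gan, Cheng and Chen obtain the corrector of an interior-point algorithm by applying Newton's method to $(xs/\omega)^{q/2}=e$, and they ask which exponent $q$ should be used. We determine how the worst-case region of convergence of this iteration depends on large $q$. Let $\omega>0$ and $N=\|\omega\|_1/\min\omega$, and consider strictly feasible starting points with $\omega\le x^0s^0\le\Lambda\omega$. For fixed $\kappa$ and $q,N\to\infty$, the supremum of the $\Lambda$ for which the iteration always stays strictly feasible and converges satisfies
$$(1+4\kappa)N\,\Lambda(1-\Lambda^{-q/2})^2\sim q\ln q .$$
Thus the radius $\Lambda-1$ first shrinks as $q$ grows. At $q\sim(1+4\kappa)N/\ln N$ it jumps from order $\ln N/N$ to a constant. For starting points with $x^0s^0=\Lambda\omega$, we show that the least exponent that always works has order $(1+4\kappa)N\ln\Lambda$, provided that $N$ is large and $3\ln((1+4\kappa)N)\le\ln\Lambda\le N^{1/3}$. For integer $N$, all the examples can be realized with $\omega=e$.

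**Keywords:** weighted horizontal linear complementarity problem, power function, full-Newton step, region of convergence, lower bound

**Mathematics Subject Classification:** 90C33, 90C51

## 1 Introduction

Weighted complementarity problems were introduced by Potra [11, 12] as a model for equilibria. The weighted horizontal linear complementarity problem (WHLCP) asks for $(x,s)\in\mathbb R^{2n}$ with
$$Qx+Rs=b,\qquad xs=\omega,\qquad x,s\ge0. \tag{1.1}$$
We take $(Q,R)$ to be a $P_*(\kappa)$-pair [7] and $\omega>0$. Problems of this form are also the centering problems solved inside interior-point algorithms (IPAs).

Darvay's algebraic equivalent transformation (AET) [3] applies Newton's method to $\varphi(xs/\omega)=\varphi(e)$ instead of $xs=\omega$. Kheirfam and Nasrollahi [6] introduced the family $\varphi(t)=t^{q/2}$. Its direction is a self-regular direction of Peng, Roos and Terlaky [10], taken with the fixed step length $2/q$. Illés, Rigó and Török [5], and Lee and Yun [8], analyze whole classes of AET functions in small neighborhoods of the target. For $\varphi(t)=t$, Ma, Végh and Vladu [9] recently reduced the dependence of Newton path-following on $\kappa$ to a square root, at the cost of a higher power of $n$.

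Our starting point is the paper of Chi, Gan, Cheng and Chen [2]. They assume $x^0s^0\ge\omega$, analyze the corrector for every integer $q$, and select $q=5$ because it makes larger adjustments near the target. Their estimates use a proximity measure $\delta$ and the parameter $1+4\widetilde\kappa=(1+4\kappa)\max(x^0s^0)/\min\omega$, and they point in opposite directions. For $q\ge2$, one step is feasible if $\delta<q/\sqrt{1+4\widetilde\kappa}$ [2, Lemma 3.4], which favors large $q$. The bound on the new proximity [2, Lemma 3.7] gives a contraction only when $\delta=O(1/q)$, which favors small $q$. To our knowledge, the true dependence on $q$ has not been determined.

Put $K=\sqrt{1+4\kappa}$ and $N=\|\omega\|_1/\min\omega$. Then $N=n$ for $\omega=e$, and $K^2N\le(1+4\widetilde\kappa)n$ under the assumption of [2]. Let $\Lambda^*$ be the supremum of the $\Lambda$ such that, on every problem with parameters $\kappa$ and $N$, full-Newton steps stay strictly feasible and converge from every strictly feasible point with $\omega\le xs\le\Lambda\omega$.

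**Table 1:** The radius $\Lambda^*-1$ for fixed $\kappa$ and $\epsilon>0$ as $q,N\to\infty$, where $\xi=q\ln q/(K^2N)$.

| Range of $q$ | $\Lambda^*-1$, up to a factor $1+o(1)$ |
|---|---|
| $\xi\to0$ | $2\sqrt{\ln q/(K^2Nq)}$ |
| $\xi\le1-\epsilon$ | $\frac2q\ln\frac1{1-\sqrt\xi}$ |
| $\xi\ge1+\epsilon$ | $\xi-1$ |

Our results are as follows.

i) We prove explicit conditions for convergence and for loss of feasibility (Theorem 3.3). They agree to leading order, including the constant, and give Table 1. The convergence condition needs $q\ge36K^2$.

ii) For $q>2$ and $N\ge11$, a predictor step length that is safe on all problems when followed by a full corrector is $O\big(\sqrt{\ln q/((q-2)K^2N)}\big)$ (Theorem 3.5). So a large exponent forces shorter predictor steps.

iii) From $x^0s^0=\Lambda\omega$, the iteration converges without line search or path parameter once $q\ge100K^2N(1+\ln\Lambda)$. This order is optimal for large $N$ and $3\ln(K^2N)\le\ln\Lambda\le N^{1/3}$ (Theorem 3.10).

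These results concern the power-function steps. They are not lower bounds for all IPAs, and they do not improve the best iteration complexity for (1.1).

Section 2 describes the iteration and a family of test problems. Section 3 proves the results. Section 4 gives examples, including $q=5$.

**Conventions.** Products and functions of vectors are componentwise, $e$ is the all-ones vector, and $a_+=\max\{a,0\}$. The exponent $q\ge2$ is real, and $r=q/2$. A superscript $+$ marks a value after one step.

## 2 The full-Newton iteration using a power function

### 2.1 The problem class

The pair $(Q,R)$ is a $P_*(\kappa)$-pair if $Q\Delta x+R\Delta s=0$ implies
$$\sum_i(-\Delta x_i\Delta s_i)_+\le K^2\sum_i(\Delta x_i\Delta s_i)_+ . \tag{2.1}$$
A *$(\kappa,N)$-problem* is a problem (1.1) with such a pair, with $\operatorname{rank}(Q,R)=n$, $\omega>0$ and $\|\omega\|_1/\min\omega=N$. A point is *strictly feasible* if $Qx+Rs=b$ and $x,s>0$. Multiplying $x$, $s$ and $b$ by a common factor, we normalize $\min\omega=1$ in all proofs.

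### 2.2 Search direction obtained by AET

Write $w=xs$, $u=w/\omega$ and
$$h(u)=\frac{u^{-r}-1}{r},\qquad G(u)=u\,h(u)^2 .$$
Newton's method for $\varphi(t)=t^r$ gives the system
$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=w\,h(u). \tag{2.2}$$
It has a unique solution for $x,s>0$. Indeed, a solution of the homogeneous system has $\Delta x\Delta s=-(s/x)\Delta x^2\le0$, so it vanishes by (2.1).

The *iteration* repeats $(x,s)\leftarrow(x+\Delta x,s+\Delta s)$. It *breaks down* if some iterate is not strictly feasible. It *succeeds* if it does not break down and $x^ks^k\to\omega$.

**Lemma 2.1.** *At a strictly feasible point we have $u(1+h(u))\ge e$ and $u^+=u(1+h(u))+\pi$, where*
$$\pi_i\le\frac{G(u_i)}4,\qquad \sum_i\omega_i(-\pi_i)_+\le\frac{K^2}4\sum_i\omega_iG(u_i).$$
*If $u^+>0$, the new point is strictly feasible.*

*Proof.* The weighted AM-GM inequality gives $u(1+h)=(1-\frac1r)u+\frac1ru^{1-r}\ge e$. Here $\pi=\Delta x\Delta s/\omega$. Since $\Delta x/x+\Delta s/s=h$, we have $\pi\le uh^2/4$, and (2.1) gives the second bound. Finally, if $u^+>0$, then $x_i^+/x_i$ and $s_i^+/s_i$ have a positive product and the positive sum $2+h(u_i)$. □

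### 2.3 Chains

Put $y=x-s$ and $\sigma=x+s$. A *chain* is a problem with indices $0,\dots,m$ and linear equations
$$y_0=0,\qquad y_j=\gamma_j\sigma_{j-1}-c_j\quad(1\le j\le m), \tag{2.3}$$
where $0\le\gamma_1\le K$ and $0\le\gamma_j\le1$ for $j\ge2$. These equations have full rank. For each $w>0$, the recursion $\sigma_j=(y_j^2+4w_j)^{1/2}$ gives the unique strictly feasible point with $xs=w$.

**Lemma 2.2.** *Every chain is given by a $P_*(\kappa)$-pair. If its weights are integers with sum $N$, its iterates are reproduced by a $P_*(\kappa)$-problem with $n=N$ and $\omega=e$.*

*Proof.* Since $4\Delta x_j\Delta s_j=\Delta\sigma_j^2-\Delta y_j^2$, a solution of the homogeneous equations satisfies
$$\Delta x_0\Delta s_0\ge0,\qquad K^2\Delta x_0\Delta s_0+\sum_{j\ge1}\Delta x_j\Delta s_j\ge0.$$
This implies (2.1).

For the second claim, replace index $j$ by $\omega_j$ copies $(j,l)$. Set $\bar\sigma_j=\omega_j^{-1/2}\sum_l\sigma_{j,l}$ and impose
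$$y_{0,l}=0,\qquad y_{j,l}=\omega_j^{-1/2}(\gamma_j\bar\sigma_{j-1}-c_j).$$
As $\Delta\bar\sigma_j^2\le\sum_l\Delta\sigma_{j,l}^2$, the same argument gives (2.1). Giving each copy the value $(x_j,s_j)/\sqrt{\omega_j}$ preserves feasibility and $u$, and it maps Newton steps to Newton steps. □

Consider one coordinate of a step with $s\Delta x+x\Delta s=wh$, where $h$ is any number. Then
$$\Delta\sigma=\frac{2wh+y\Delta y}{\sigma}, \tag{2.4}$$
$$w^+=w\left[\Big(1+\frac h2\Big)^2-\frac{(\Delta y-hy/2)^2}{y^2+4w}\right], \tag{2.5}$$
$$w^+\ge(1+h)w-\frac{\Delta y^2}4, \tag{2.6}$$
$$\sigma\sigma^+\ge w(2+h)\quad\text{if }x^+,s^+>0. \tag{2.7}$$
These follow, in order, from the identities $\sigma\Delta\sigma-y\Delta y=2wh$, $\ \Delta x/x-\Delta s/s=(2\Delta y-hy)/\sigma$, $\ 4\Delta x\Delta s=\Delta\sigma^2-\Delta y^2$ and $x^+s+xs^+=w(2+h)$.

In a chain, $\sigma_0^+=(1+h_0/2)\sigma_0$, and the motion of a coordinate does not depend on the later coordinates.

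## 3 Analysis of the iteration

### 3.1 The corrector step

Define
$$f(\Lambda)=\Lambda(1-\Lambda^{-r})^2=r^2G(\Lambda).$$
This function increases continuously from $0$ to $\infty$ on $[1,\infty)$.

A product that falls to $(1-d)\omega_i$ receives a correction of relative size about $\exp(rd)/r$. That correction can depress another product by about $\exp(2rd)/r^2$. The critical deficit is therefore $d\approx(\ln r)/(2r)$. The next two lemmas make this precise.

**Lemma 3.1.** *Suppose that $K^2Nf(\Lambda)\le q\ln\frac q{36K^2}$. On every $(\kappa,N)$-problem, the iteration succeeds from every strictly feasible point with $\omega\le x^0s^0\le\Lambda\omega$, and*
$$\|x^ks^k-\omega\|_1\le(k+1)\Lambda\|\omega\|_1\Big(1-\frac1{6q}\Big)^{k-1}.$$

*Proof.* Put
$$Z=\sqrt{\frac r{2K^2}},\qquad \ell=\frac{rK^2NG(\Lambda)}4,\qquad \bar D=\frac{\ell+1}r,\qquad A=\frac Z{r\bar D}\le Z.$$
The hypothesis says that $0\le\ell\le\ln(Z/3)$, so $Z\ge3$. Since $r\ge2Z^2$,
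$$r(1-Z^{-1/r})\ge\ln Z-\frac{\ln^2Z}{2r}\ge\ln Z-0.04\ge\ell+1 .$$
Hence $\bar D<1$ and $(1-\bar D)^{-r}\le Z$.

We first estimate a single coordinate, using $u^+\le u(1+h/2)^2$ from Lemma 2.1. Let $u=1-d$ with $0\le d\le\bar D$. Convexity of $d\mapsto h(1-d)$ gives $0\le h\le Ad\le Z/r\le1$. Therefore
$$G(u)\le\frac{ZAd}r,\qquad u^+-1\le\frac54Ad\le\frac{5Z}{4r}. \tag{3.1}$$
Now let $u\ge1$. Then $|h|\le1/r$ and $u|h|\le u-1$. Also $u^+\le u-\frac34u|h|$, and Bernoulli's inequality gives $|h|\ge(u-1)/(1+r(u-1))$. Therefore
$$G(u)\le\frac{u-1}r,\qquad u^+-1\le\Big(1-\frac3{4r}\Big)(u-1), \tag{3.2}$$
$$u^+-1\le\Big(1-\frac1{3Z}\Big)(u-1)\quad\text{if }u-1\le\frac{5Z}{4r}. \tag{3.3}$$

Let $\mathcal J_k$ consist of the indices $i$ with $u_i^j<1$ for some $j\le k$. Define
$$D_k=\sum_i\omega_i(1-u_i^k)_+,\qquad P_k=\sum_{i\in\mathcal J_k}\omega_i(u_i^k-1)_+,\qquad E_k=\sum_{i\notin\mathcal J_k}\omega_iG(u_i^k).$$
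We prove by induction that iterate $k$ is strictly feasible and that
$$D_k\le\bar D,\qquad P_k\le\frac{15Z^2}{4r},\qquad u_i^k\le1+\frac{5Z}{4r}\quad(i\in\mathcal J_k).$$
This is clear for $k=0$. Assume it up to $k$. Since $\omega_i\ge1$, every deficit $1-u_i^k$ is at most $\bar D$, so (3.1)–(3.3) apply and preserve the last inequality. An index entering $\mathcal J_{k+1}$ contributes nothing to $P_{k+1}$. Thus
$$P_{k+1}\le\Big(1-\frac1{3Z}\Big)P_k+\frac54AD_k. \tag{3.4}$$
Lemma 2.1 and $K^2/(4r)=1/(8Z^2)$ give
$$D_{k+1}\le\frac{K^2}4E_k+\frac{P_k}{8Z^2}+\frac{AD_k}{8Z}. \tag{3.5}$$
As $AD_k\le Z/r$, (3.4) preserves the bound on $P_k$. For $i\notin\mathcal J_k$, (3.2) gives
$$0\le u_i^k-1\le\Big(1-\frac3{4r}\Big)^k(\Lambda-1), \tag{3.6}$$
so $E_k\le NG(\Lambda)$. Then (3.5) yields $D_{k+1}\le(\ell+\frac{15}{32}+\frac18)/r\le\bar D<1$. Hence $u^{k+1}>0$, and the induction is complete.

For convergence, put $V_k=D_k+P_k/(2Z)$ and $\varsigma=1-1/(12r)$. From (3.4), (3.5) and $A\le Z$, and then from (3.2) and (3.6),
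$$V_{k+1}\le\Big(1-\frac1{12Z}\Big)V_k+\frac{K^2}4E_k\le\varsigma V_k+\frac{N\Lambda\varsigma^k}{8Z^2}.$$
Since $V_0=0$, we get $V_k\le kN\Lambda\varsigma^{k-1}/(8Z^2)$. The stated bound follows from $\|x^ks^k-\omega\|_1\le N\Lambda\varsigma^k+2ZV_k$. □

**Lemma 3.2.** *Let $N\ge4$, $\Lambda>1$ and $\alpha=K\sqrt{(N-3)f(\Lambda)}/q$. There are a $(\kappa,N)$-problem with $n=4$ and a strictly feasible point with $\omega\le x^0s^0\le\Lambda\omega$ that have the following properties. If $\alpha\ge1$, the first step breaks down. If $\alpha<1$, put*
$$\beta=\frac{(1-\alpha^2)^{1-r}-(1-\alpha^2)}q .$$
*Then the iteration breaks down within three steps if $\beta\ge1$ or $(1-\beta^2)^{1-r}\ge4q$.*

*Proof.* Let $W=N-3$. Take the chain with $\omega=(W,1,1,1)$ and
$$y_0=0,\qquad y_1=K(\sigma_0-2\sqrt{W\Lambda}),\qquad y_2=\sigma_1-2,\qquad y_3=\sigma_2-2 .$$
Start from $x_0=s_0=\sqrt{W\Lambda}$ and $x_j=s_j=1$ for $j=1,2,3$. A coordinate of weight $1$ at $(1,1)$ has $h=0$, so it moves to $(1+\Delta y/2,\,1-\Delta y/2)$ and keeps $\sigma=2$.

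In the first step $\Delta y_1=-2\alpha$. Coordinate 1 moves to $(1-\alpha,1+\alpha)$, and coordinates 2 and 3 do not move. This proves the first claim.

In the second step $u_0\ge1$, so $y_1$ and $\Delta y_1$ are both nonpositive. By (2.4), $\Delta\sigma_1\ge w_1h(w_1)=2\beta$. Coordinate 2 moves to $(1+\beta',1-\beta')$ with $\beta'\ge\beta$, and coordinate 3 does not move. Strict feasibility requires $\beta'<1$.

Suppose that the third step is also strictly feasible. Coordinate 3 then forces $|\Delta\sigma_2|<2$, so $\sigma_2^+<4$. By (2.7),
$$8>w_2(2+h(w_2))\ge\frac{w_2^{1-r}}r\ge\frac{(1-\beta^2)^{1-r}}r .$$
This contradicts $(1-\beta^2)^{1-r}\ge4q$. □

**Theorem 3.3.** *Let $q\ge36$, $N\ge4$ and $\Lambda\ge1$. Consider strictly feasible starting points with $\omega\le x^0s^0\le\Lambda\omega$.*

*(i) If $K^2Nf(\Lambda)\le q\ln\frac q{36K^2}$, the iteration succeeds on every $(\kappa,N)$-problem from every such point.*

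*(ii) If $K^2(N-3)f(\Lambda)\ge q\ln(5q\ln q)$, it breaks down within three steps on some $(\kappa,N)$-problem from some such point. One can take $n=4$. If $N$ is an integer, one can instead take $n=N$ and $\omega=e$.*

*Proof.* Part (i) is Lemma 3.1. For (ii), apply Lemma 3.2, where we may assume $\alpha,\beta<1$. For $q\ge36$ we have $\ln(5q\ln q)/q\le0.18$ and $\sqrt{q\ln q}\ge11.3$. Since $\alpha^2\ge\ln(5q\ln q)/q$,
$$(1-\alpha^2)^{1-r}\ge\exp((r-1)\alpha^2)\ge(5q\ln q)^{1/2-1/q}\ge1.86\sqrt{q\ln q}.$$
Hence $q\beta\ge1.77\sqrt{q\ln q}$, and $(r-1)\beta^2\ge1.47\ln q\ge\ln(4q)$. This gives $(1-\beta^2)^{1-r}\ge4q$. The last assertion follows from Lemma 2.2. □

**Corollary 3.4.** *Fix $\kappa$, let $q,N\to\infty$, and put $\xi=q\ln q/(K^2N)$. Then $f(\Lambda^*)=(1+o(1))\xi$, and the estimates in Table 1 hold.*

*Proof.* Both logarithms in Theorem 3.3 are $(1+o(1))\ln q$, which proves the first claim.

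If $\xi\le1-\epsilon$, then $(\Lambda^*)^r$ is bounded, so $\Lambda^*\to1$. Thus $1-(\Lambda^*)^{-r}\sim\sqrt\xi$, which gives the second row of the table. The first row is its special case $\xi\to0$.

If $\xi\ge1+\epsilon$, then eventually $\Lambda^*\ge1+\epsilon/2$. Hence $(\Lambda^*)^{-r}\to0$ and $\Lambda^*\sim\xi$. □

In particular, $\Lambda^*-1$ has order $\ln N/N$ at $\xi=0.99$, and it tends to $0.01$ at $\xi=1.01$.

### 3.2 The predictor step

A predictor step of length $\theta\in(0,1)$ uses $s\Delta x+x\Delta s=-\theta xs$ and multiplies the target by $1-\theta$. This is the step in [2, Algorithm 1], with $\theta$ in place of $\theta t$. In the next theorem, $N$ refers to the current target.

**Theorem 3.5.** *Let $q>2$ and $N\ge11$. There is a $(\kappa,N)$-problem with the following property. Start exactly at the target, take a predictor step of length $\theta$, and then take a full corrector step (2.2) toward the new target. If both points are strictly feasible, then*
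$$\theta^2<\frac{8\ln(8q)}{(q-2)\,(K^2(N-2)-1)} .$$

*Proof.* Let $W=N-2$. Use the chain with target $(W,1,1)$ and
$$y_0=0,\qquad y_1=K(\sigma_0-2\sqrt W),\qquad y_2=\sigma_1-2.$$
By (2.4) and (2.5), the predictor gives
$$\sigma_1=\sigma_2=2-\theta,\qquad w_1=1-\theta-\frac{(K^2W-1)\theta^2}4,\qquad w_2=1-\theta .$$
Since $K^2W\ge9$, positivity of $w_1$ forces $\theta<1/2$. Relative to the new target, $u_2=1$ and $u_1\le1-(K^2W-1)\theta^2/4$.

In the corrector, (2.5) for coordinate 2 forces $|\Delta\sigma_1|<2$. Then (2.7) for coordinate 1 gives $8>(1-\theta)u_1^{1-r}/r$. Hence
$$\frac{(r-1)(K^2W-1)\theta^2}4\le\ln u_1^{1-r}<\ln(8q). \qquad\square$$

### 3.3 Distant starting points

For large $\Lambda$, Theorem 3.3 requires $q\ln q$ to grow linearly in $\Lambda$. If $x^0s^0$ is proportional to $\omega$, a much smaller exponent suffices. Far from the target, (2.2) is almost a primal-dual affine scaling step of length $1/r$. The next lemma combines the drift argument of Monteiro, Adler and Resende [13] for that method with Lemma 3.1. We will repeatedly use
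$$-\frac1r\le h(u)\le-\frac{1-2^{-r}}r\qquad(u\ge2). \tag{3.7}$$

**Lemma 3.6.** *If $\Lambda\ge1$ and $q\ge100K^2N(1+\ln\Lambda)$, the iteration succeeds on every $(\kappa,N)$-problem from a strictly feasible point with $x^0s^0=\Lambda\omega$.*

*Proof.* The hypothesis of Lemma 3.1 holds with $16$ in place of $\Lambda$. It is therefore enough to reach $e\le u\le16e$, and we may assume $\Lambda>16$.

Put $\mu_k=\Lambda(1-1/r)^k$, and let $k_1\le r\ln\Lambda$ be the first index with $\mu_k\le8$. Suppose that $k<k_1$ and $\frac12\le u_i^k/\mu_k\le2$ for all $i$. Then (3.7) applies, and Lemma 2.1 gives
$$\frac{u_i^k}{\mu_k}-\frac{K^2N}{r^2}\le\frac{u_i^{k+1}}{\mu_{k+1}}\le\Big(1+\frac1{r^2}\Big)\frac{u_i^k}{\mu_k}.$$
Since $k_1K^2N/r^2\le1/50$, the bounds $\frac12$ and $2$ persist up to $k_1$. All these iterates are strictly feasible, and $2e\le u^{k_1}\le16e$. □

For the converse, we build a chain whose last coordinate crosses $y=0$ many times. By (2.5), each crossing lowers its product relative to the others. The crossings come from repeated folding. This device is familiar from the polyhedral approximations of Ben-Tal and Nemirovski [1], and it is related to the redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [4].

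**Parameters.** Fix $H=10^{12}$ and $M=100\sqrt H$. Until Theorem 3.10, assume
$$3\ln(K^2N)\le\ln\Lambda\le N^{1/3},\qquad \frac{\sqrt N}5<r\le\frac{K^2N\ln\Lambda}{4H}. \tag{3.8}$$
We take $N$ large. All $o(1)$ terms are uniform under (3.8). Put
$$J=\Big\lceil\frac{Hr}{K^2N}\Big\rceil,\qquad B_j=3M\big(2^j-(3/2)^j\big).$$
Let $p$ be the largest integer with $B_p^2\le Hr/(4J)$, and set
$$S=B_p,\qquad m=Jp,\qquad \eta=\frac Sr,\qquad \lambda_i=2^{i-J-2}\sqrt\Lambda\quad(1\le i\le J).$$
We have $\min\{Hr,K^2N/2\}\le Hr/J\le K^2N$. Also $B_{j+1}\le3B_j$ for $j\ge2$. Hence $S\to\infty$ and
$$\frac H{36}\le\frac{S^2J}r\le\frac H4,\qquad S^2\le\frac{K^2N}4. \tag{3.9}$$
We also need
$$m=o(S),\qquad m=o(N),\qquad J=o(r),\qquad \eta=o(1),\qquad \eta\lambda_1\to\infty. \tag{3.10}$$
To check these, note that $J\le1+\frac14\ln\Lambda\le N^{1/3}$ and $p\le\log_2S=O(N^{1/3})$. Moreover, either $J=1$ or $S\ge\sqrt{N/72}$. This gives the first two relations, and (3.9) gives the next two. For the last, $\lambda_1\ge\frac14\Lambda^{0.32}\ge\frac14(K^2N)^{0.96}$, while $1/\eta\le36SJ/H\le(K^2N)^{5/6}$.

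**Folds.** Let $a_j=B_j-B_{j-1}=B_{j-1}+M(3/2)^j$, and define
$$F(\tau)=\Big|\cdots\big||\tau|-a_p\big|-a_{p-1}\cdots\Big|-a_1 .$$
Solving $F(\tau)=0$ from the outside inward shows that $F$ has $2^p$ zeros. They are symmetric about $0$, lie in $[-S,S]$, and include $-S$. At each zero, the absolute value from which $a_j$ is subtracted lies in $[M(3/2)^j,B_j]$. For $\tau\ge S$ we have $F(\tau)=\tau-S$, and all the absolute values are at least $\tau-S$.

For real $t$, define $J$ successive blocks by
$$\tau_0=t-2S\lambda_1,\qquad \tau_i=\lambda_iF(\tau_{i-1}/\lambda_i-S)\quad(1\le i\le J).$$
Move each factor $\lambda_i$ inside $F$. Then $\tau_J$ is computed from $t$ by $m$ absolute values, separated by subtractions of constants. Call their arguments $Y_1(t),\dots,Y_m(t)$, and put $Y_{m+1}=\tau_J$. This defines constants $c_j$ with
$$Y_1=t-c_1,\qquad Y_j=|Y_{j-1}|-c_j\quad(2\le j\le m+1).$$

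A *test point* is a number $t^*=\lambda_i(3S+\zeta)$, where $1\le i\le J$ and $\zeta$ is a positive zero of $F$. Put $\rho^*=t^*/(2S)\in(\frac32\lambda_i,2\lambda_i]$. The *window* of $t^*$ is the interval $|t-t^*|\le\sqrt H\rho^*$.

**Lemma 3.7.** *There are at least $JS/(6M)$ test points, and their windows are disjoint. On a window, $Y_{m+1}(t)=\pm(t-t^*)$ with a fixed sign. Moreover,*
$$\min_{j\le m}|Y_j(t^*)|\ge50\sqrt H\rho^*,\qquad \sum_{j\le m}\frac1{|Y_j(t^*)|}\le\frac1{10\sqrt H\rho^*}.$$

*Proof.* The number of test points is $J2^{p-1}$, and $S\le3M2^p$.

At $t^*$, a block $i'<i$ has output $t^*-2S\lambda_{i'+1}\ge S\lambda_i$, and all its arguments are at least this large. Block $i$ evaluates $F$ at $\zeta$. Each later block evaluates $F$ at $-S$. Thus $Y_{m+1}(t^*)=0$, every $|Y_j(t^*)|$ with $j\le m$ is at least $M\lambda_i$, and
$$\sum_{j\le m}\frac1{|Y_j(t^*)|}\le\frac m{S\lambda_i}+\sum_{i'\ge i}\frac2{M\lambda_{i'}}\le\frac5{M\lambda_i}.$$
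This proves the two inequalities.

Each $Y_j$ is $1$-Lipschitz, so none of $Y_1,\dots,Y_m$ changes sign within distance $50\sqrt H\rho^*$ of $t^*$. In that range $Y_{m+1}=\pm(t-t^*)$, and there is no other test point. Hence the windows are disjoint. □

**The problems.** Let $W=N-mH-1\ge N/2$. Take the chain with weights $(W,H,\dots,H,1)$, indexed by $0,\dots,m+1$, and equations
$$y_0=0,\qquad y_1=t-c_1,\qquad y_j=\sigma_{j-1}-c_j\ \ (2\le j\le m),\qquad y_{m+1}=\gamma z .$$
Here $t=S\sigma_0/\sqrt W$, $z=\sigma_m-c_{m+1}$, and $\gamma\in[0,1]$ is a parameter. By (3.9), $S/\sqrt W\le K$, so this is a $(\kappa,N)$-problem. Start from $x^0s^0=\Lambda\omega$. The motion of coordinates $0,\dots,m$ does not depend on $\gamma$.

Define
$$\nu=1-\frac{1-2^{-r}}{2r},\qquad \rho_k=\sqrt\Lambda\,\nu^k,$$
and let $T$ be the last $k$ with $\rho_k\ge\lambda_1$. Then $T\le(J+1)\ln2/(1-\nu)\le3rJ$. In the next two lemmas we assume that the iteration does not break down.

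**Lemma 3.8.** *At steps $k\le T$ we have*
$$t=(2+o(1))S\rho_k,\qquad \Delta t=-(1+o(1))\eta\rho_k,\qquad \tfrac12H\rho_k^2\le w_j\le H\rho_k^2\quad(1\le j\le m).$$
*If $\gamma\le H^{-1/2}$, then also $w_{m+1}\ge\rho_k^2/2$.*

*Proof.* We use induction on $k$. As long as the claims hold, (3.7) applies to the coordinates concerned, because $\rho_k\ge\lambda_1\to\infty$.

The quantity $t=2S\sqrt{u_0}$ is multiplied in each step by a factor in $[1-\frac1{2r},\nu]$. Since $T2^{-r}/r=o(1)$, the estimates for $t$ and $\Delta t$ follow. By (2.5), $w_j^+\le\nu^2w_j$, which gives the upper bound on $w_j$.

By (2.4), $|\Delta\sigma_j|\le|\Delta y_j|+\sqrt H\rho_k/r$. Since $m=o(S)$, all of $|\Delta y_1|,\dots,|\Delta y_m|,|\Delta z|$ are at most $(1+o(1))\eta\rho_k$. Now use (2.6) and $(1-1/r)/\nu^2\ge1-r^{-2}$. In one step, $w_j/\rho_k^2$ decreases by at most $H/r^2+\eta^2/3$. The total decrease is at most
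$$\frac{3JH}r+\frac{S^2J}r\le\frac H4+o(1).$$
For the last coordinate, the same calculation bounds the total decrease by $3J/r+\gamma^2S^2J/r$. This is at most $\frac14+o(1)$ when $\gamma\le H^{-1/2}$. □

Initially $t=8S\lambda_J$, and at step $T$ we have $t=(2+o(1))S\lambda_1$. So $t$ decreases through every window before step $T$.

**Lemma 3.9.** *Consider the consecutive steps $k$ at which $t$ lies in a given window.*

*(i) At each of them, $(\Delta z-hz/2)^2\ge\frac34\eta^2\rho_k^2$ whenever $|h|\le1/r$.*

*(ii) At one of them, called the central step, $z^2\le0.31\eta^2\rho_k^2$.*

*(iii) If $0.3\eta\le\beta\le1$, at least $1.8\beta/\eta$ of them satisfy $|z|\le2\beta\rho_k$.*

*Proof.* In the window, $\rho_k=(1+o(1))\rho^*$. We use $0\le\sigma_j-|y_j|\le2w_j/|y_j|$.

Suppose that $|y_l|\ge|Y_l(t^*)|/2$ for all $l<j$. Lemmas 3.7 and 3.8 give
$$|y_j-Y_j(t)|\le\sum_{l<j}\frac{2w_l}{|y_l|}\le0.41\sqrt H\rho^* .$$
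Then $|y_j-Y_j(t^*)|\le1.41\sqrt H\rho^*\le|Y_j(t^*)|/2$. By induction this holds for all $j\le m$, so each $y_j$ has the sign of $Y_j(t^*)$. The same estimate gives
$$|z-Y_{m+1}(t)|\le0.41\sqrt H\rho^*. \tag{3.11}$$
Furthermore,
$$\sum_{j\le m}\Big(1-\frac{|y_j|}{\sigma_j}\Big)\le\sum_{j\le m}\frac{2w_j}{y_j^2}\le\frac{0.41}{25}.$$
Iterating (2.4), we obtain $\Delta z=\Delta t\prod_{j\le m}(y_j/\sigma_j)+o(\eta\rho^*)$. So $\Delta z$ has a constant sign in the window, and
$$0.9\eta\rho^*\le|\Delta z|\le1.1\eta\rho^*.$$
Since $|z|/r=O(\rho^*/r)=o(\eta\rho^*)$, (i) follows.

By (3.11), $z$ has opposite signs at the first and last steps in the window, and its modulus exceeds $2\rho^*$ at both. Some step therefore has $|z|\le0.55\eta\rho^*$, which gives (ii). The interval $|z|\le1.99\beta\rho^*$ contains at least $\lfloor3.6\beta/\eta\rfloor\ge1.8\beta/\eta$ of the values of $z$, which gives (iii). □

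**Theorem 3.10.** *Consider the iteration from a strictly feasible point with $x^0s^0=\Lambda\omega$, where $\Lambda\ge1$.*

*(i) If $q\ge100K^2N(1+\ln\Lambda)$, it succeeds on every $(\kappa,N)$-problem.*

*(ii) There are absolute constants $c>0$ and $N_0$ with the following property. If*
$$N\ge N_0,\qquad 3\ln(K^2N)\le\ln\Lambda\le N^{1/3},\qquad 2\le q\le cK^2N\ln\Lambda,$$
*then it breaks down on some $(\kappa,N)$-problem. If $N$ is an integer, one can take $n=N$ and $\omega=e$.*

*Proof.* Part (i) is Lemma 3.6. For (ii), take $c=1/(2H)$.

Suppose first that $r\le\sqrt N/5$. Use the chain with weights $(N-1,1)$ and $\gamma_1=1$, choosing $c_1$ so that $y_1=0$ initially. Then $|\Delta y_1|/\sigma_1\ge\sqrt{N-1}/(4r)\ge1$, and (2.5) shows that the first step breaks down.

Otherwise (3.8) holds. Suppose that the problems constructed above do not break down for any $\gamma\in[0,1]$. Let $v_k$ be the value of $w_{m+1}$ at step $k$, and put $\beta_k=\sqrt{v_k}/\rho_k$. Thus $\beta_0=1$.

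If $v_k\ge2$, then (2.5) and (3.7) give $v_{k+1}<v_k$ and $\beta_{k+1}\le\beta_k$. If step $k$ is also in a window, Lemma 3.9(i) gives
$$\beta_{k+1}^2\le\beta_k^2\left[1-\frac{\frac34\gamma^2\eta^2}{\gamma^2(z/\rho_k)^2+4\beta_k^2}\right]. \tag{3.12}$$
Let $k^*$ be the central step of the last window. Since $v_{k^*+1}>0$, (3.12) and Lemma 3.9(ii) show that
$$v_{k^*}\ge2\quad\Longrightarrow\quad\beta_{k^*}\ge0.3\gamma\eta. \tag{3.13}$$

We claim that $\min_{k\le k^*}v_k\le2$ when $\gamma=1$. Otherwise $\beta_k$ is nonincreasing and lies in $[0.3\eta,1]$ for $k\le k^*$. Take any window except the last. Let $\beta'$ and $\beta''$ be the values of $\beta_k$ on entering it and on leaving it.

By (3.12), each step in this window with $|z|\le2\beta''\rho_k$ reduces $\beta_k^2$ by at least $3\eta^2/32$. Lemma 3.9(iii) gives $(\beta')^2\ge(\beta'')^2+\eta\beta''/6$. As $\beta''\ge0.3\eta$, this implies $\beta'-\beta''\ge\eta/20$. There are at least $JS/(12M)$ such windows. By (3.9), the total decrease of $\beta_k$ is at least
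$$\frac{S^2J}{240Mr}\ge\frac{\sqrt H}{864000}>1 .$$
This is impossible, and the claim follows.

For $\gamma\le H^{-1/2}$, Lemma 3.8 gives $\min_{k\le k^*}v_k>2$. The iterates depend continuously on $\gamma$, because no breakdown occurs. Hence this minimum equals $2$ for some $\gamma\in(H^{-1/2},1]$. For that $\gamma$, the sequence $v_0,\dots,v_{k^*}$ is decreasing, so $v_{k^*}=2$. Now (3.13) gives
$$\eta\lambda_1\le\eta\rho_{k^*}\le5\sqrt H ,$$
which contradicts (3.10) for large $N$.

So the iteration breaks down for some $\gamma$. For integer $N$ all the weights are integers, and Lemma 2.2 gives the last assertion. □

## 4 Examples

The values below come from the formulas of Section 3, not from computer experiments.

**Example 1 (the radii in [2]).** For the problem of Lemma 3.2, the proximity of the starting point to the target $\omega$, as defined in [2], is
$$\delta=\|u^{(1-q)/2}-u^{1/2}\|=\sqrt{f(\Lambda)}.$$
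Also $1+4\widetilde\kappa=K^2(N-3)\Lambda$. Keep $\alpha$ and $q$ fixed and let $N\to\infty$. Then $\Lambda\to1$ and $\delta\sqrt{1+4\widetilde\kappa}\to q\alpha$.

Taking $\alpha=1$ shows that the one-step feasibility radius $q/\sqrt{1+4\widetilde\kappa}$ of [2, Lemma 3.4] cannot be enlarged by any constant factor. Repeated steps fail well inside this radius. For $q\ge36$ they break down at
$$\delta=(1+o(1))\sqrt{\frac{q\ln(5q\ln q)}{1+4\widetilde\kappa}}.$$
For $q=5$, the choice $\alpha^2=2/3$ gives $\beta>0.97$ and $(1-\beta^2)^{-3/2}>20$. So for large $N$ the corrector of [2] breaks down within three steps from a point with $\delta<4.09/\sqrt{1+4\widetilde\kappa}$. We do not determine the exact convergence radius for $q=5$.

**Example 2 (the jump).** Let $\kappa=0$, $\omega=e$ and $n=10^6$. For $q=5\cdot10^4$, Theorem 3.3(ii) gives a problem on which the iteration breaks down from a point with $e\le x^0s^0\le1.0001\,e$. For $q=2\cdot10^5$, Theorem 3.3(i) shows that it succeeds on every such monotone problem from every strictly feasible point with $e\le x^0s^0\le1.7\,e$.

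## References

[1] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, 26 (2001) 193–205.

[2] X. Chi, L. Gan, Q. Cheng and J.-S. Chen, A predictor-corrector interior-point algorithm using a special power function for $P_*(\kappa)$-weighted horizontal linear complementarity problem, manuscript, math.ntnu.edu.tw/~jschen/Papers/WHLCP-PJO-final.pdf.

[3] Z. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.*, 5 (2003) 51–92.

[4] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.*, 113 (2008) 1–14.

[5] T. Illés, P.R. Rigó and R. Török, Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations, *J. Optim. Theory Appl.*, 202 (2024) 27–49.

[6] B. Kheirfam and A. Nasrollahi, A full-Newton step interior-point method based on a class of specific algebra transformation, *Fundam. Inform.*, 163 (2018) 325–337.

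[7] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer (1991).

[8] J. Lee and S. Yun, Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations, arXiv:2612.43763.

[9] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

[10] J. Peng, C. Roos and T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Math. Program.*, 93 (2002) 129–171.

[11] F.A. Potra, Weighted complementarity problems: a new paradigm for computing equilibria, *SIAM J. Optim.*, 22 (2012) 1634–1654.

[12] F.A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, 64 (2016) 467–488.

[13] R.D.C. Monteiro, I. Adler and M.G.C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, *Math. Oper. Res.*, 15 (1990) 191–214.
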